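\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\la{\lambda}
\def\D{\Delta}
\def\sg{\sigma}
\def\e{\varepsilon}
\def\xo{\bm x_{opt}}
\def\lo{\lambda_{opt}}
\def\km{k_{\max}}

\begin{document}

\title[The cost of an unknown multiplier in GLTR]{On the cost of an unknown multiplier in the generalized Lanczos trust-region method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Lanczos trust-region (GLTR) method has to approximate the solution of a trust-region subproblem and its Lagrange multiplier at the same time. Feng and Wu [arXiv:2207.12674] bounded its Euclidean error by a multiple of the best error in the Krylov subspace, with a factor of order $\sqrt\kappa$, where $\kappa$ is a condition number. We ask how much accuracy is lost because the multiplier is unknown, and find that the loss does not depend on $\kappa$. First, for every problem and at every step, the Euclidean error of GLTR is at most $\sqrt2$ times that of the conjugate gradient method supplied with the exact multiplier. Second, the error may increase at every step before the last, but it never exceeds $\sqrt2$ times any earlier error. Both constants are best possible. Third, for convex problems both can be replaced by $1.05$, and the second cannot be replaced by $1.04$. Fourth, we derive lower and upper \emph{a posteriori} error bounds, and extend the results to cubic regularization.
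\end{abstract}

\maketitle

\section{Introduction}
Given a symmetric matrix $A\in\mathbb R^{n\times n}$, a vector $\bm g\ne\bm 0$ and a radius $\D>0$, we study the \emph{trust-region subproblem} (TRS)
\begin{equation}\label{trs}
\min_{\|\bm x\|\le\D}\Big\{f(\bm x)=\frac12\bm x^TA\bm x+\bm x^T\bm g\Big\}.
\end{equation}
It determines the step of a trust-region algorithm, and it includes least squares problems with a norm constraint \cite{CGT}.

Small instances are solved by matrix factorizations \cite{MS}. For large ones, the options include the truncated conjugate gradient (CG) method \cite{St}, reduction to an eigenvalue problem \cite{AINT}, and the generalized Lanczos trust-region (GLTR) method of Gould \emph{et al.} \cite{GLRT}, which minimizes $f$ over the feasible part of a growing Krylov subspace. Write $\xo$ and $\lo$ for a solution of \eqref{trs} and its multiplier, and $\bm x_k$ and $\la_k$ for their GLTR approximations. \emph{A priori} bounds for GLTR were obtained by Zhang \emph{et al.} \cite{ZSL}, Carmon and Duchi \cite{CD}, Gould and Simoncini \cite{GS}, Jia and Wang \cite{JW}, and Feng and Wu \cite{FW}. The linear rate in these bounds is the Chebyshev rate of CG for
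\begin{equation}\label{sys}
(A+\lo I)\bm x=-\bm g .
\end{equation}

Two methods with the same worst-case rate can behave very differently on a given problem. In their analysis of $\lo-\la_k$, Feng and Wu use an auxiliary vector $\widetilde{\bm x}_k$, which is the $k$-th CG iterate for \eqref{sys}. One could compute it if $\lo$ were known in advance. This suggests a direct question: \emph{how much less accurate than $\widetilde{\bm x}_k$ can $\bm x_k$ be?} A related question comes from the theorem of Hestenes and Stiefel \cite{HS} that the Euclidean error of CG decreases: \emph{can the changing multiplier make GLTR lose accuracy that it has already gained?} We have not found either question in the literature. The estimates in \cite{FW} limit both losses to a factor of order $\sqrt\kappa$, where $\kappa$ is the condition number of $A+\lo I$. This factor is unbounded near the hard case.

Our results are the following.
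\begin{itemize}
\item First, we prove that
$$\|\bm x_k-\xo\|\le\sqrt2\,\|\widetilde{\bm x}_k-\xo\|$$
for all $A$, $\bm g$, $\D$ and $k$. Hence every bound on the Euclidean error of CG yields one for GLTR. The constant is best possible, and no such inequality holds in the energy norm.
\item Second, we prove that
$$\|\bm x_k-\xo\|\le\sqrt2\,\|\bm x_j-\xo\|,\qquad j\le k,$$
again with the best constant, and we give problems on which the error increases at every step before the last. Both inequalities are cases of one theorem, which compares $\bm x_k$ with a whole family of shifted CG iterates.
\item Third, as soon as $A+\la_kI$ is positive semidefinite, and so at every step of a convex problem, $\sqrt2$ can be replaced by $1.05$. The error can still grow by more than $4$ percent.
\item Fourth, we show that
$$\|\bm x_m-\bm x_k\|\le\|\xo-\bm x_k\|\le\|(A+\la_kI)^{-1}\bm r_k\|,\qquad m\ge k,$$
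where $\bm r_k=(A+\la_kI)\bm x_k+\bm g$. The upper bound assumes that $A+\la_kI$ is positive definite. All of these inequalities also hold for cubic regularization.
\end{itemize}

Section 2 collects the background. Section 3 proves the comparison theorem, and Section 4 treats the case where $A+\la_kI$ is positive semidefinite. Section 5 deals with cubic regularization. The examples in Section 6 establish the sharpness claims, and Section 7 concludes.

We work in exact arithmetic. The Euclidean norm is $\|\cdot\|$, the $i$-th unit vector is $\bm e_i$, and $t^+=\max\{t,0\}$. We write $B\succeq\bm O$ ($B\succ\bm O$) if $B$ is symmetric and positive semidefinite (definite). Inequalities between vectors are meant entrywise.

\section{Preliminaries}
We recall the optimality conditions, the GLTR method, and the results with which ours should be compared.

\subsection{Solutions of the subproblem}
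Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$.

\begin{theorem}[\cite{CGT,MS}]\label{kkt}
A vector $\xo$ with $\|\xo\|\le\D$ solves \eqref{trs} exactly when, for some $\lo\ge0$,
\begin{equation}\label{opt}
(A+\lo I)\xo=-\bm g,\qquad A+\lo I\succeq\bm O,
\end{equation}
and $\lo(\D-\|\xo\|)=0$.
\end{theorem}

Put $A_{opt}=A+\lo I$. In the \emph{easy case} $A_{opt}\succ\bm O$, and we set $\kappa=(\alpha_1+\lo)/(\alpha_n+\lo)$. In the \emph{hard case} $A_{opt}$ is singular, and $\xo$ stands for any fixed solution. Both cases are allowed unless we say otherwise.

\subsection{The GLTR method and the shifted CG iterates}
The Lanczos process started from $\bm q_1=\bm g/\|\bm g\|$ produces an orthonormal basis $Q_k=[\bm q_1,\dots,\bm q_k]$ of $\mathcal K_k=\operatorname{span}\{\bm g,A\bm g,\dots,A^{k-1}\bm g\}$ with
$$AQ_k=Q_kT_k+\beta_k\bm q_{k+1}\bm e_k^T .$$
The tridiagonal matrix $T_k$ has diagonal entries $d_1,\dots,d_k$ and off-diagonal entries $\beta_1,\dots,\beta_{k-1}>0$. The process ends at the first index $\km$ with $\beta_{\km}=0$. Whenever $T_k+\la I\succ\bm O$, define
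\begin{equation}\label{shift}
\bm x_k(\la)=-\|\bm g\|\,Q_k(T_k+\la I)^{-1}\bm e_1 .
\end{equation}
This is the $k$-th CG iterate for $(A+\la I)\bm x=-\bm g$ with starting vector $\bm0$. Its norm is strictly decreasing in $\la$.

The GLTR iterate $\bm x_k$ minimizes $f$ over $\{\bm x\in\mathcal K_k:\|\bm x\|\le\D\}$. Its multiplier $\la_k\ge0$ satisfies \cite[Theorem 5.3]{GLRT}
\begin{equation}\label{gltr}
T_k+\la_kI\succ\bm O,\qquad \bm x_k=\bm x_k(\la_k).
\end{equation}

The subspace $\mathcal K_{\km}$ is invariant under $A$, so \eqref{opt} puts $\bm e_1$ in the range of $T_{\km}+\lo I\succeq\bm O$. No eigenvector of an unreduced tridiagonal matrix is orthogonal to $\bm e_1$. Therefore $T_{\km}+\lo I\succ\bm O$, and
\begin{equation}\label{split}
\xo=\bm x_{\km}(\lo)+\bm x^\circ,\qquad \bm x^\circ\perp\mathcal K_{\km},
\end{equation}
with $\bm x^\circ=\bm0$ in the easy case. In particular,
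$$\widetilde{\bm x}_k=\bm x_k(\lo)$$
is defined for all $k\le\km$.

It is convenient to count the solution as one more iterate. We set $N=\km+1$, $\bm x_N=\xo$ and $\la_N=\lo$. Then
\begin{equation}\label{mono}
\la_1\le\la_2\le\dots\le\la_N,\qquad \|\bm x_1\|\le\|\bm x_2\|\le\dots\le\|\bm x_N\|.
\end{equation}
Up to the index $\km$, the first chain is proved in \cite{LMV}. The second follows because iterates with $\la_k>0$ have norm $\D$, while those with $\la_k=0$ are CG iterates, whose norms increase \cite{St}. For the last index, $\la_{\km}>\lo$ would give $\D=\|\bm x_{\km}\|<\|\bm x_{\km}(\lo)\|\le\D$. Finally, if $\|\xo\|<\D$, then $\la_{\km}=\lo=0$, and \eqref{split} gives $\|\bm x_{\km}\|\le\|\xo\|$.

\subsection{Some existing results}
Let $\e_k=\|(I-Q_kQ_k^T)\xo\|$ be the distance from $\xo$ to $\mathcal K_k$. Feng and Wu prove the following estimate on the way to their bound for $\sin\angle(\xo,\bm x_k)$.

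\begin{theorem}[{\cite[proof of Theorem 3.1]{FW}}]
In the easy case, if $\|\bm x_k\|=\|\xo\|=\D$, then
\begin{equation}\label{fw}
\|\bm x_k-\xo\|\le\sqrt{\kappa\Big(1+\frac{\e_k^2}{\D^2}\Big)}\;\e_k .
\end{equation}
\end{theorem}

For CG, the following is known.

\begin{theorem}[{\cite{HS}, \cite[Remark 3]{CP}}]
In the easy case, $\|\widetilde{\bm x}_k-\xo\|$ decreases with $k$, and
\begin{equation}\label{cp}
\|\widetilde{\bm x}_k-\xo\|\le\frac{\kappa+1}{2\sqrt\kappa}\,\e_k .
\end{equation}
The factor in \eqref{cp} is best possible.
\end{theorem}

\begin{remark}
GLTR reduces to CG when $A\succ\bm O$ and $\D$ is large. Thus no comparison of $\bm x_k$ with \emph{all} vectors of $\mathcal K_k$ can be free of $\kappa$. Frommer \cite{Fr} extended the monotonicity of the error to Lanczos approximations of a class of matrix functions. There the function is the same at every step, whereas GLTR uses $t\mapsto(t+\la_k)^{-1}$ at step $k$.
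\end{remark}

\section{Sharp comparison bounds on $\|\bm x_k-\xo\|$ and $\sin\angle(\xo,\bm x_k)$}
As in \cite{Fr}, we change the signs of the Lanczos vectors to obtain an M-matrix. Let $\bm p_i=(-1)^i\bm q_i$ for $i\le\km$, let $P_k=[\bm p_1,\dots,\bm p_k]$, and put $\gamma=\|\bm g\|$. The matrix $J_k=P_k^TAP_k$ is $T_k$ with each $\beta_i$ replaced by $-\beta_i$, and
$$\bm x_k(\la)=\gamma P_k(J_k+\la I)^{-1}\bm e_1 .$$
If $J_k+\la I\succ\bm O$, it is an irreducible nonsingular M-matrix, so all entries of its inverse are positive.

The \emph{coordinate vector} of $\bm x$ is $(\bm p_1^T\bm x,\dots,\bm p_N^T\bm x)^T$, where $\bm p_N=\bm x^\circ/\|\bm x^\circ\|$, or $\bm p_N=\bm0$ if $\bm x^\circ=\bm0$. Passing to coordinates preserves the inner products of all iterates considered below. For $\bm y\in\mathbb R^N$ and $1\le i\le\km$, write
$$(L_\la\bm y)_i=-\beta_{i-1}y_{i-1}+(d_i+\la)y_i-\beta_iy_{i+1},\qquad\beta_0=0.$$
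The coordinate vector $\bm y$ of $\bm x_j(\la)$ satisfies
\begin{equation}\label{rows}
y_i>0\ \text{ and }\ (L_\la\bm y)_i=\gamma(\bm e_1)_i\quad(i\le j),\qquad y_i=0\quad(i>j).
\end{equation}
By \eqref{split}, the coordinate vectors of $\xo$ and $\bm x_{\km}(\lo)$ differ only in the last entry. That entry is nonnegative, and it does not enter $L_\la$ because $\beta_{\km}=0$.

For $\bm y,\bm z\in\mathbb R^N$, let $W_0=0$ and $W_i=W_i(\bm y,\bm z)=\beta_i(y_iz_{i+1}-z_iy_{i+1})$. Then, for every $\la$,
\begin{equation}\label{wr}
W_i-W_{i-1}=z_i(L_\la\bm y)_i-y_i(L_\la\bm z)_i,\qquad 1\le i\le\km .
\end{equation}

The proof of the main theorem rests on three lemmas. The first is a discrete Sturm comparison, of the kind that is classical for Jacobi matrices \cite{GK}.

\begin{lemma}\label{sturm}
Let $\bm y$ be the coordinate vector of $\bm x_j(\la)$.
\begin{itemize}
\item[\rm(i)] Let $\bm z$ be the coordinate vector of $\bm x_k(\la')$, where $k\ge j$ and $\la'\le\la$. Then $y_i/z_i$ is nonincreasing and at most $1$ on $1\le i\le k$. If $\la'<\la$, it is less than $1$.
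\item[\rm(ii)] Let $\bm z\in\mathbb R^N$ satisfy $(L_\la\bm z)_i\le0$ at every $i<j$ with $z_i>0$. Then $z_i^+/y_i$ is nondecreasing on $1\le i\le j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{rows} and \eqref{wr}, $W_i-W_{i-1}=-(\la-\la')y_iz_i\le0$ for $2\le i\le j$. Also $W_j=\beta_jy_jz_{j+1}\ge0$. Hence $W_i\ge0$ for $1\le i\le j$, and $y_i/z_i$ is nonincreasing. The first $j$ entries of $\bm z-\bm y$ form the vector
$$(J_j+\la I)^{-1}\big[(\la-\la')(z_1,\dots,z_j)^T+\beta_jz_{j+1}\bm e_j\big].$$
It is nonnegative, and positive if $\la'<\la$.

(ii) At the first index $i\le j$ with $z_i>0$, if there is one, we have $W_{i-1}\ge0$. Whenever $i<j$, $z_i>0$ and $W_{i-1}\ge0$, \eqref{wr} gives $W_i\ge0$, that is, $z_{i+1}/y_{i+1}\ge z_i/y_i>0$. The claim follows by induction.
\end{proof}

The second lemma is the central step. It describes the possible relative positions of three iterates.

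\begin{lemma}\label{dich}
Let $1\le j\le k<m\le N$ and $\la\ge\la_j$. Let $\bm u,\bm v,\bm w$ be the coordinate vectors of $\bm x_j(\la),\bm x_k,\bm x_m$. Then $\|\bm u\|\le\|\bm v\|\le\|\bm w\|$, and at least one of the following holds.
\begin{itemize}
\item[\rm(A)] There is $\eta\in[0,1)$ such that $(v_i-w_i)(u_i-\eta v_i)\ge0$ for all $i$.
\item[\rm(B)] $(\bm w-\bm v)^T(\bm v-t\bm u)\ge0$ whenever $1\le t\le\|\bm v\|/\|\bm u\|$.
\end{itemize}
\end{lemma}

\begin{proof}
The order of the norms follows from $\|\bm x_j(\la)\|\le\|\bm x_j\|$ and \eqref{mono}. For $\la'\le\la_k$ and $i\le k$,
\begin{equation}\label{sub}
\big(L_{\la'}(\bm w-\bm v)\big)_i=-(\la_m-\la_k)w_i-(\la_k-\la')(w_i-v_i),
\end{equation}
which is nonpositive if $w_i>v_i$. Taking $\la'=\la_k$, we see from Lemma \ref{sturm}(ii) that $(w_i-v_i)^+/v_i$ is nondecreasing on $1\le i\le k$. So there is an index $a\in\{1,\dots,k+1\}$ with
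\begin{equation}\label{cross}
w_i\le v_i\quad(i<a),\qquad w_i>v_i\quad(a\le i\le k),\qquad w_i\ge v_i=0\quad(i>k).
\end{equation}

Next we claim that
\begin{equation}\label{cap}
\min\{u_i/v_i,1\}\ \text{ is nonincreasing on }1\le i\le k .
\end{equation}
For $\la>\la_k$ this is Lemma \ref{sturm}(i). For $\la\le\la_k$ we have $(L_\la(\bm v-\bm u))_i=-(\la_k-\la)v_i\le0$ when $i\le j$. By Lemma \ref{sturm}(ii), $\max\{v_i/u_i,1\}$ is nondecreasing on $1\le i\le j$. Since $u_i=0$ for $i>j$, \eqref{cap} follows.

If $a=k+1$, then (A) holds with $\eta=0$. If $a\le k$ and $u_a<v_a$, take $\eta=u_a/v_a$. By \eqref{cap}, $u_i\ge\eta v_i$ for $i<a$ and $u_i\le\eta v_i$ for $i\ge a$. Together with \eqref{cross}, this gives (A).

In the remaining case, $a\le k$ and $u_a\ge v_a$. Then $\la\le\la_k$ by Lemma \ref{sturm}(i), so we may take $\la'=\la$ in \eqref{sub}. Lemma \ref{sturm}(ii) now shows that $(w_i-v_i)^+/u_i$ is nondecreasing on $1\le i\le j$. Thus both $u_i/(w_i-v_i)$ and $v_i/(w_i-v_i)$ are nonincreasing on $a\le i\le k$. Fix $t$ as in (B). The numbers
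$$\chi_i=\frac{w_i-v_i}{v_i+tu_i},\qquad1\le i\le k,$$
are nonpositive for $i<a$, and positive and nondecreasing for $i\ge a$.

If $t\bm u\ge\bm v$, then $t\|\bm u\|\le\|\bm v\|$ forces $t\bm u=\bm v$, and there is nothing to prove. Otherwise let $b\le k$ be the first index with $tu_b<v_b$. By \eqref{cap} and $t\ge1$, we have $b>a$, and $tu_i<v_i$ for $b\le i\le k$. Hence $(\chi_i-\chi_b)(v_i^2-t^2u_i^2)\ge0$ for all $i\le k$, and
$$(\bm w-\bm v)^T(\bm v-t\bm u)=\sum_{i=1}^k\chi_i(v_i^2-t^2u_i^2)\ge\chi_b\big(\|\bm v\|^2-t^2\|\bm u\|^2\big)\ge0 .$$
This proves (B).
\end{proof}

The third lemma is a scalar inequality for alternative (A). The parameter $\nu$ will be used in Section 4.

\begin{lemma}\label{scalar}
Let $0\le\nu\le1$ and $\eta\ge0$, and put
$$C=\frac2{1+\nu},\qquad\xi=\min\{C-1,\;C(1-\eta)\}.$$
If real numbers $u,v,w$ satisfy $v\ge0$, $w\ge\nu v$ and $(v-w)(u-\eta v)\ge0$, then
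$$C(w-u)^2\ge(w-v)^2+\xi(w^2-v^2).$$
\end{lemma}

\begin{proof}
The right-hand side is $R=(w-v)\big[(w-v)+\xi(w+v)\big]$. Expanding gives
$$C(w-\eta v)^2-R=\begin{cases}
(C\eta-1)(w-v)^2+C(1-\eta)^2v^2,& C\eta\ge1,\\
2(1-C\eta)\,v\,(w-\nu v)+C(\eta-\nu)^2v^2,& C\eta\le1,
\end{cases}$$
so $R\le C(w-\eta v)^2$. If $w$ lies outside the closed interval with endpoints $v$ and $\eta v$, the hypothesis puts $\eta v$ between $u$ and $w$. Then $|w-\eta v|\le|w-u|$, and we are done.

If $w$ lies in that interval, we show that $R\le0$. For $\eta>1$ this follows from
$$0\le w-v\le(\eta-1)v\le-\xi(w+v).$$
For $\eta\le1$, put $\rho=\max\{\eta,\nu\}$, so that $\rho v\le w\le v$. Both $C-1=\frac{1-\nu}{1+\nu}$ and $C(1-\eta)$ are at least $\frac{1-\rho}{1+\rho}$. Hence $0\le v-w\le\frac{1-\rho}{1+\rho}(v+w)\le\xi(v+w)$, and again $R\le0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
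Let $1\le j\le k\le\km$ and $\la\ge\la_j$. Then
\begin{equation}\label{m1}
\|\bm x_k-\xo\|\le\sqrt2\,\|\bm x_j(\la)-\xo\| .
\end{equation}
If $\|\bm x_k\|=\|\xo\|$, then also
\begin{align}
\sin\angle(\xo,\bm x_k)&\le\sqrt2\,\sin\angle(\xo,\bm x_j(\la)),\label{m2}\\
\cos\angle(\xo,\bm x_k)&\ge\cos^2\angle(\xo,\bm x_j(\la)).\label{m3}
\end{align}
If the coordinate vectors $\bm v$ of $\bm x_k$ and $\bm w$ of $\xo$ satisfy $\bm w\ge\nu\bm v$ with $0\le\nu\le1$, then $\sqrt2$ may be replaced by $\sqrt{2/(1+\nu)}$ in \eqref{m1} and \eqref{m2}.
\end{theorem}

\begin{proof}
The value $\nu=0$ is always admissible. Let $C=2/(1+\nu)$, and apply Lemma \ref{dich} with $m=N$. Write $\theta=\angle(\bm w,\bm v)$ and $\vartheta=\angle(\bm w,\bm u)$. Both angles lie in $[0,\pi/2]$, since the three vectors are nonnegative.

Suppose that (B) holds. Then, for $1\le t\le\|\bm v\|/\|\bm u\|$,
\begin{equation}\label{obtuse}
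\|\bm w-t\bm u\|^2\ge\|\bm w-\bm v\|^2+\|\bm v-t\bm u\|^2 .
\end{equation}
The choice $t=1$ gives \eqref{m1} with constant $1$. If $\|\bm v\|=\|\bm w\|$, the choice $t=\|\bm v\|/\|\bm u\|$ gives $\theta\le\vartheta$, which implies the other claims.

Suppose that (A) holds, and let $t\ge0$. Apply Lemma \ref{scalar} to $(tu_i,v_i,w_i)$, with $t\eta$ in place of $\eta$, and sum over $i$:
\begin{equation}\label{summed}
C\|\bm w-t\bm u\|^2\ge\|\bm w-\bm v\|^2+\xi\big(\|\bm w\|^2-\|\bm v\|^2\big).
\end{equation}
For $t=1$ we have $\xi\ge0$, which proves \eqref{m1} with constant $\sqrt C$. If $\|\bm v\|=\|\bm w\|$, the last term of \eqref{summed} vanishes for every $t$. Taking $t=\bm u^T\bm w/\|\bm u\|^2$, we obtain
$$C\sin^2\vartheta\ge2(1-\cos\theta)\ge\sin^2\theta .$$
This is \eqref{m2} with constant $\sqrt C$. Since $C\le2$, the first inequality also gives \eqref{m3}.
\end{proof}

The condition $\la\ge\la_j$ says precisely that $\la\ge0$, that $T_j+\la I\succ\bm O$, and that $\bm x_j(\la)$ is feasible. The choices $\la=\lo$ and $\la=\la_j$ answer the two questions of the introduction.

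\begin{corollary}\label{answer}
For $1\le k\le\km$,
$$\|\bm x_k-\xo\|\le\sqrt2\,\|\widetilde{\bm x}_k-\xo\|\quad\text{and}\quad\|\bm x_k-\xo\|\le\sqrt2\,\min_{j\le k}\|\bm x_j-\xo\| .$$
\end{corollary}

\begin{remark}
Since $\widetilde{\bm x}_k$ and $\bm x_j$ lie in $\mathcal K_k$, the bound \eqref{fw} gives these two inequalities with a factor between $\sqrt\kappa$ and $\sqrt{2\kappa}$. Corollary \ref{answer} removes $\kappa$, and it also covers interior iterates and the hard case. Combined with \eqref{cp}, it gives
$$\|\bm x_k-\xo\|\le\frac{\kappa+1}{\sqrt{2\kappa}}\,\e_k,$$
which improves \eqref{fw} itself whenever $\kappa>1+\sqrt2$.
\end{remark}

As an application, consider the factor $s(\lo)=\D^2/(\bm g^TA_{opt}^{-3}\bm g)$, which Feng and Wu introduced to describe the convergence of $\la_k$. It also controls $\bm x_k$, without any use of $\kappa$. The CG estimate behind this is of the type known from source conditions for ill-posed problems \cite{Ha}.

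\begin{corollary}
In the easy case, if $\|\xo\|=\D$, then for $1\le k\le\km$,
$$\|\bm x_k-\xo\|\le\frac{2\D}{k+1}\sqrt{\frac{\|A_{opt}\|}{s(\lo)}} .$$
\end{corollary}

\begin{proof}
Let $b=\|A_{opt}\|$ and $K=k+1$. The formula $\varphi(b\sin^2\phi)=\big(\frac{\sin K\phi}{K\sin\phi}\big)^2$ defines a polynomial $\varphi$ of degree $k$. It satisfies $\varphi(0)=1$, $\varphi'(0)=-\frac{K^2-1}{3b}$, and $0\le\varphi(t)\le\min\{1,\frac b{K^2t}\}$ on $(0,b]$. Put $q(t)=\varphi(t)^2(1-2\varphi'(0)t)$. Then $0\le tq(t)\le\frac{5b}{3K^2}$ on $(0,b]$, and $q(t)=1-t^2h(t)$ with $\deg h\le2k-1$.

The Gauss quadrature associated with the Lanczos process is exact up to degree $2k-1$ \cite{GM}, and $h(t)\le t^{-2}$ on $(0,b]$. Therefore
$$\|\xo\|^2-\xo^Tq(A_{opt})\xo=\bm g^Th(A_{opt})\bm g=\gamma^2\bm e_1^Th(T_k+\lo I)\bm e_1\le\|\widetilde{\bm x}_k\|^2 .$$
By Lemma \ref{sturm}(i), $\widetilde{\bm x}_k^T(\xo-\widetilde{\bm x}_k)\ge0$. Hence
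$$\|\widetilde{\bm x}_k-\xo\|^2\le\|\xo\|^2-\|\widetilde{\bm x}_k\|^2\le\frac{5b}{3K^2}\,\xo^TA_{opt}^{-1}\xo=\frac{5b\,\D^2}{3K^2s(\lo)} .$$
Corollary \ref{answer} and $10/3<4$ finish the proof.
\end{proof}

Lemma \ref{dich} has two further consequences. The iterates move steadily away from each earlier iterate, and any increase of the error is small once $\la_k$ is accurate.

\begin{theorem}\label{away}
{\rm(i)} For $1\le j\le\km$,
$$\|\bm x_{j+1}-\bm x_j\|\le\|\bm x_{j+2}-\bm x_j\|\le\dots\le\|\xo-\bm x_j\| .$$
{\rm(ii)} In the easy case, for $1\le j\le k\le\km$ and $\la\ge\la_j$,
\begin{equation}\label{add}
\|\bm x_k-\xo\|^2\le\|\bm x_j(\la)-\xo\|^2+\Big(\frac{\lo-\la_k}{\alpha_n+\lo}\Big)^2\|\bm x_k\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{dich} with $\la=\la_j$ and any $j\le k<m\le N$. We must show that $\|\bm v-\bm u\|\le\|\bm w-\bm u\|$. Under (B), this follows from \eqref{obtuse} with $t=1$. Under (A), we have $(\bm v-\bm w)^T\bm u\ge\eta(\bm v-\bm w)^T\bm v$, so
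\begin{align*}
\|\bm w-\bm u\|^2-\|\bm v-\bm u\|^2&=\|\bm w\|^2-\|\bm v\|^2+2(\bm v-\bm w)^T\bm u\\
&\ge(1-\eta)\big(\|\bm w\|^2-\|\bm v\|^2\big)+\eta\|\bm w-\bm v\|^2\ge0 .
\end{align*}

(ii) Take $m=N$. Under (B), use \eqref{obtuse} again. Under (A), let $\widetilde{\bm v}$ be the coordinate vector of $\widetilde{\bm x}_k$, so that $\widetilde{\bm v}\le\bm w$ by Lemma \ref{sturm}(i). If $w_i>v_i$, then $u_i\le v_i$ and $|w_i-v_i|\le|w_i-u_i|$. If $w_i\le v_i$, then $|w_i-v_i|\le v_i-\widetilde v_i$. Hence $\|\bm w-\bm v\|^2\le\|\bm w-\bm u\|^2+\|\bm v-\widetilde{\bm v}\|^2$. It remains to note that
$$\bm x_k-\widetilde{\bm x}_k=(\lo-\la_k)\,Q_k(T_k+\lo I)^{-1}Q_k^T\bm x_k$$
and $\|(T_k+\lo I)^{-1}\|\le1/(\alpha_n+\lo)$.
\end{proof}

\begin{remark}
By part (i), $\|\bm x_m-\bm x_j\|$ is a guaranteed lower bound on the error of $\bm x_j$, and it improves as $m$ grows. It can be computed from the solutions of the two reduced problems, without forming a vector of length $n$. As for part (ii), \cite[Theorem 4.1]{FW} shows that the last term of \eqref{add} is $\mathcal O\big(k^2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{4k}\big)$. Up to the factor $k^2$, this is the square of the Chebyshev rate for $\|\bm x_k-\xo\|^2$.
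\end{remark}

\section{Improved bounds when $A+\la_kI\succeq\bm O$}
The condition $A+\la_kI\succeq\bm O$ holds at every step if $f$ is convex. In general it holds from the first step with $\lo-\la_k\le\alpha_n+\lo$ onwards. We show that each coordinate of $\xo$ is then at least a fixed fraction of the corresponding coordinate of $\bm x_k$.

\begin{lemma}\label{floor}
Suppose that $A+\la_kI\succeq\bm O$. Then the coordinate vectors $\bm v$ of $\bm x_k$ and $\bm w$ of $\xo$ satisfy $\bm w\ge0.82\,\bm v$.
\end{lemma}

\begin{proof}
Let $\delta=\lo-\la_k$. If $\delta=0$, then $\bm w\ge\bm v$ by Lemma \ref{sturm}(i), so assume that $\delta>0$. Put $c=\beta_kw_{k+1}\ge0$, and define
\begin{gather*}
V_0=1,\quad V_i=w_i/v_i>0\ \ (1\le i\le k),\\
\omega_0=\gamma v_1,\quad\omega_i=\beta_iv_iv_{i+1}\ \ (1\le i<k),\qquad \ell=\sum_{i=0}^{k-1}\omega_i^{-1},\\
F_i=\omega_i(V_{i+1}-V_i)\ \ (0\le i<k),\qquad F_k=cv_k .
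\end{gather*}
Then $F_0=\gamma(w_1-v_1)$, and $F_i=W_i(\bm v,\bm w)$ for $1\le i\le k$. So \eqref{wr} with $\la=\la_k$ gives
\begin{equation}\label{flux}
F_i-F_{i-1}=\delta v_iw_i,\qquad1\le i\le k .
\end{equation}

First, we bound the part of $\xo$ outside $\mathcal K_k$. Let $\bm z=(J_k+\la_kI)^{-1}\bm e_k$. By symmetry of the inverse, $\gamma z_1=v_k$, that is, $z_1/v_1=v_k/\omega_0$. With $\bm z$ padded by zeros, \eqref{wr} gives $W_i(\bm v,\bm z)=v_k$ for $1\le i<k$, that is, $z_{i+1}/v_{i+1}-z_i/v_i=v_k/\omega_i$. Summing, we get $z_k=v_k^2\ell$.

Let $B=A+\la_kI$ and $\bm x_\perp=(I-P_kP_k^T)\xo$. The Lanczos relation gives $P_k^TB\bm x_\perp=-c\bm e_k$. From $\bm x_\perp^T(B+\delta I)\xo=-\bm x_\perp^T\bm g=0$ we then obtain $\bm x_\perp^TB\bm x_\perp=cw_k-\delta\e_k^2$. Since $B\succeq\bm O$,
$$0\le(\bm x_\perp+cP_k\bm z)^TB(\bm x_\perp+cP_k\bm z)=cw_k-\delta\e_k^2-c^2z_k .$$
In other words,
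\begin{equation}\label{tail}
\delta\e_k^2\le F_kV_k-F_k^2\ell .
\end{equation}

Second, we treat the part inside $\mathcal K_k$. For $t>0$, let
$$\psi(t)=t-\frac1t,\qquad\Lambda(t)=\sqrt{1+t^2}-\ln\frac{1+\sqrt{1+t^2}}t ,$$
so that $\Lambda'(t)=\sqrt{1+t^{-2}}=\sqrt{\psi'(t)}$. Put $S=\sum_{i=0}^{k-1}|\Lambda(V_{i+1})-\Lambda(V_i)|$. We use \eqref{flux}, sum by parts with $\psi(V_0)=0$, and apply the Cauchy--Schwarz inequality, first to integrals and then to sums:
\begin{align}
\delta\sum_{i=1}^k(w_i^2-v_i^2)&=\sum_{i=1}^k(F_i-F_{i-1})\psi(V_i)\notag\\
&=F_k\psi(V_k)-\sum_{i=0}^{k-1}\omega_i(V_{i+1}-V_i)\big(\psi(V_{i+1})-\psi(V_i)\big)\notag\\
&\le F_k\psi(V_k)-\sum_{i=0}^{k-1}\omega_i\big(\Lambda(V_{i+1})-\Lambda(V_i)\big)^2
\le F_k\psi(V_k)-\frac{S^2}\ell .\label{head}
\end{align}

Finally, the left-hand sides of \eqref{tail} and \eqref{head} add up to $\delta(\|\xo\|^2-\|\bm x_k\|^2)\ge0$. Therefore
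$$F_k^2\ell+\frac{S^2}\ell\le F_k\Big(2V_k-\frac1{V_k}\Big).$$
If $F_k=0$, then $S=0$ and every $V_i$ equals $1$. Otherwise, since the left-hand side is at least $2F_kS$,
$$S\le V_k-\frac1{2V_k}\le\Lambda(V_k).$$
The last inequality holds because $\Lambda(t)-t+\frac1{2t}$ has derivative $\sqrt{1+t^{-2}}-1-\frac12t^{-2}\le0$ and tends to $0$ as $t\to\infty$. On the other hand, for each $i\le k$ the triangle inequality gives
$$S\ge\big(\Lambda(1)-\Lambda(V_i)\big)+\big(\Lambda(V_k)-\Lambda(V_i)\big).$$
Hence $\Lambda(V_i)\ge\frac12\Lambda(1)=0.2664\ldots$. As $\Lambda$ is increasing and $\Lambda(0.82)=0.2648\ldots$, we conclude that $V_i>0.82$.
\end{proof}

\begin{theorem}\label{convex}
Suppose that $A+\la_kI\succeq\bm O$. Then, for $1\le j\le k$ and $\la\ge\la_j$,
\begin{equation}\label{c1}
\|\bm x_k-\xo\|\le1.05\,\|\bm x_j(\la)-\xo\| .
\end{equation}
If $\|\bm x_k\|=\|\xo\|$, then \eqref{m2} holds with $1.05$ in place of $\sqrt2$, and
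\begin{equation}\label{c2}
\cos\angle(\xo,\bm x_k)\ge0.82 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{floor}, we may take $\nu=0.82$ in Theorem \ref{main}, and $2/1.82<1.05^2$. Moreover, $\bm w^T\bm v\ge0.82\,\|\bm v\|^2$, which gives \eqref{c2}.
\end{proof}

\begin{remark}
On a convex problem, then, not knowing $\lo$ increases the Euclidean error by at most $5$ percent. By \eqref{c2}, every GLTR iterate on the boundary makes an angle of less than $35^\circ$ with the solution, however ill conditioned the problem is. This is a geometric counterpart of Yuan's theorem \cite{Yu} that truncated CG achieves at least half of the optimal decrease of a strictly convex $f$. Example 2 shows that $1.05$ cannot be replaced by $1.04$ in \eqref{c1}, nor $0.82$ by $0.85$ in \eqref{c2}.
\end{remark}

We next give an upper bound to accompany the lower bound in Theorem \ref{away}(i).

\begin{theorem}\label{post}
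Suppose that $A+\la_kI\succ\bm O$, and let $\bm r_k=(A+\la_kI)\bm x_k+\bm g$. Then
\begin{equation}\label{p1}
\|\bm x_k-\xo\|\le\|(A+\la_kI)^{-1}\bm r_k\| .
\end{equation}
\end{theorem}

\begin{proof}
Here $A_{opt}\succ\bm O$, so $\xo=\bm x_{\km}(\lo)$. If $k=\km$, then \eqref{mono} forces $\bm x_k=\xo$. Let $k<\km$, and let $\bm v,\bm w,\bm z$ be the coordinate vectors of $\bm x_k$, $\xo$ and $\bm x_{\km}(\la_k)=-(A+\la_kI)^{-1}\bm g$. The right-hand side of \eqref{p1} equals $\|\bm z-\bm v\|$.

By Lemma \ref{sturm}(i), $w_i/z_i$ and $v_i/z_i$ are nonincreasing and at most $1$. Hence
$$\chi_i=\frac{z_i-w_i}{w_i+v_i}=\frac{1-w_i/z_i}{w_i/z_i+v_i/z_i},\qquad 1\le i\le\km,$$
is nonnegative and nondecreasing. With the index $a\le k+1$ from \eqref{cross},
$$(\bm z-\bm w)^T(\bm w-\bm v)=\sum_{i=1}^{\km}\chi_i(w_i^2-v_i^2)\ge\chi_a\big(\|\bm w\|^2-\|\bm v\|^2\big)\ge0 .$$
It follows that $\|\bm z-\bm v\|\ge\|\bm w-\bm v\|$.
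\end{proof}

\begin{remark}
The right-hand side of \eqref{p1} is the Euclidean error of CG on the \emph{known} system $(A+\la_kI)\bm x=-\bm g$. Given a positive lower bound on $\alpha_n+\la_k$, the quadrature-based upper bounds for CG in \cite{EOS,FKLR} therefore bound the GLTR error as they stand. Equality holds in \eqref{p1} when $\la_k=\lo$.
\end{remark}

\section{On the Krylov subspace method for the cubic regularization problem}
For $\sg>0$, consider
\begin{equation}\label{cubic}
\min_{\bm x\in\mathbb R^n}\Big\{f(\bm x)+\frac\sg3\|\bm x\|^3\Big\}.
\end{equation}
Let $\xo^\sg$ be a global minimizer and $\bm x_k^\sg$ the minimizer over $\mathcal K_k$. Put $\mu_{opt}=\sg\|\xo^\sg\|$ and $\mu_k=\sg\|\bm x_k^\sg\|$.

\subsection{Some existing results}
By \cite[Theorem 3.1]{CGT2}, the global minimizers of \eqref{cubic} are characterized by \eqref{opt}, with $(\xo^\sg,\mu_{opt})$ in place of $(\xo,\lo)$. The same characterization applies to the reduced problems. The argument preceding \eqref{split} then gives $T_k+\mu_kI\succ\bm O$ and $\bm x_k^\sg=\bm x_k(\mu_k)$. Cartis, Gould and Lange \cite[Theorem 1]{CGL} proved that $\|\bm x_k^\sg\|$, and hence $\mu_k$, is nondecreasing in $k$.

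\subsection{Comparison bounds on $\|\bm x_k^\sg-\xo^\sg\|$}

\begin{theorem}\label{cub}
Let $1\le j\le k\le\km$ and $\mu\ge\mu_j$. Then
\begin{equation}\label{cub1}
\|\bm x_k^\sg-\xo^\sg\|\le\sqrt2\,\|\bm x_j(\mu)-\xo^\sg\| ,
\end{equation}
and $\sqrt2$ may be replaced by $1.05$ if $A+\mu_kI\succeq\bm O$. In particular, this applies to $\mu=\mu_j$ and $\mu=\mu_{opt}$. Moreover, for $k\le m\le\km$,
$$\|\bm x_m^\sg-\bm x_k^\sg\|\le\|\xo^\sg-\bm x_k^\sg\|\le\|\bm x_k^\sg+(A+\mu_kI)^{-1}\bm g\| ,$$
where the upper bound assumes that $A+\mu_kI\succ\bm O$.
\end{theorem}

\begin{proof}
The proofs of Theorems \ref{main}, \ref{away}, \ref{convex} and \ref{post} use only \eqref{opt}, \eqref{gltr}, \eqref{split} and \eqref{mono}. The first three hold here, and so does \eqref{mono} up to the index $\km$. If $\mu_{\km}>\mu_{opt}$, then \eqref{split} would give
$$\mu_{\km}=\sg\|\bm x_{\km}(\mu_{\km})\|<\sg\|\bm x_{\km}(\mu_{opt})\|\le\sg\|\xo^\sg\|=\mu_{opt},$$
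a contradiction. So $\mu_{\km}\le\mu_{opt}$ and $\|\bm x_{\km}^\sg\|\le\|\xo^\sg\|$, which completes \eqref{mono}.
\end{proof}

\section{Examples}
The following examples are verified by direct calculation. In each of them, $\bm g=-\bm e_1$, and $A$ is tridiagonal with diagonal entries $d_i$ and off-diagonal entries $-\beta_i<0$. Thus $\km=n$ and $\bm p_i=\bm e_i$ for $i\le n$.

\medskip
{\bf Example 1.} This example shows that the constant $\sqrt2$ is best possible, and that the error can increase for arbitrarily many steps. Let $n\ge3$, $\D=1$ and $0=\phi_1<\phi_2<\dots<\phi_n<\pi/2$. Take
$$d_1=0,\qquad d_j=-1/\cos\phi_j\quad(j\ge2),\qquad\beta_1=\dots=\beta_{n-1}=\zeta>0 .$$
Since $\la_1=1$, all iterates lie on the boundary.

For $\zeta=0$, the minimizers of $f$ on the unit ball of $\operatorname{span}\{\bm e_1,\dots,\bm e_j\}$ are $\cos\phi_j\,\bm e_1\pm\sin\phi_j\,\bm e_j$, by Theorem \ref{kkt}. Every limit point of $\bm x_j$ as $\zeta\to0$ is such a minimizer and is nonnegative. The multiplier is determined by the first row of the optimality system. Hence
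$$\bm x_j\to\cos\phi_j\,\bm e_1+\sin\phi_j\,\bm e_j,\qquad\la_j\to1/\cos\phi_j .$$
For $j<n$, it follows that $\widetilde{\bm x}_j\to\cos\phi_n\,\bm e_1$, and
$$\|\bm x_j-\xo\|^2\to2-2\cos\phi_j\cos\phi_n,\qquad\|\widetilde{\bm x}_j-\xo\|^2\to\sin^2\phi_n .$$
So, for small $\zeta$, both the error and the angle $\angle(\xo,\bm x_j)$ are strictly increasing on $1\le j\le n-1$.

Now let $\zeta\to0$ and then $\phi_{n-1}\to\phi_n$. We obtain
$$\frac{\|\bm x_{n-1}-\xo\|^2}{\|\widetilde{\bm x}_{n-1}-\xo\|^2}\to2,\qquad\frac{\|\bm x_{n-1}-\xo\|^2}{\|\bm x_1-\xo\|^2}\to1+\cos\phi_n .$$
The second limit tends to $2$ as $\phi_n\to0$, so both constants in Corollary \ref{answer} are best possible. In addition, $\cos\angle(\xo,\bm x_1)\to\cos\phi_n$ and $\cos\angle(\xo,\bm x_{n-1})\to\cos^2\phi_n$. Thus \eqref{m3} is sharp at every angle.

The choice of norm matters. For fixed angles and $j<n$, as $\zeta\to0$, the squared energy norm $(\widetilde{\bm x}_j-\xo)^TA_{opt}(\widetilde{\bm x}_j-\xo)$ tends to $0$. The same quantity for $\bm x_j$ has a limit of at least $(\cos\phi_j-\cos\phi_n)^2/\cos\phi_n>0$. So in the energy norm, the ratio of the GLTR error to the CG error is unbounded.

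For \eqref{cubic} with the same data and $\sg=1$, put $t_j=1/\cos\phi_j$. The same argument gives $\bm x_j^\sg\to t_j^{-1}\bm e_1+(t_j^2-t_j^{-2})^{1/2}\bm e_j$, and $\bm x_j(\mu_{opt})\to t_n^{-1}\bm e_1$ for $j<n$. Letting $t_{n-1}\to t_n$ and then $t_n\to1$ shows that \eqref{cub1} is sharp both for $\mu=\mu_{opt}$ and for $\mu=\mu_j$.

\medskip
{\bf Example 2.} This example shows that the constants in \eqref{c1} and \eqref{c2} are nearly optimal. Let $n=3$, $\D^2=1.0001$, $d_1=1.2$, $d_2=2000$ and $\beta_1=20$. Put
$$\bm w=(0.84,\;0.0214,\;w_3)^T,\qquad w_3=\sqrt{0.29404204},$$
so that $\|\bm w\|=\D$. Define $\beta_2$ and $d_3$ by $\beta_2w_3=26.0107$ and $d_3w_3^2=0.40960796$. Then $(A+\frac12I)\bm w=\bm e_1$ holds exactly. The pivots of $A$ are $1.2$, $5000/3$ and
$$d_3-0.0006\,\beta_2^2=\frac{0.00367\ldots}{w_3^2}>0 .$$
Hence $A\succ\bm O$ and $\xo=\bm w$. The first two iterates are $\bm x_1=(5/6,0,0)^T$ and $\bm x_2=(1,\,0.01,\,0)^T$, with $\|\bm x_2\|=\D$. We find
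$$\frac{\|\bm x_2-\xo\|^2}{\|\bm x_1-\xo\|^2}=\frac{0.319772}{0.294544\ldots}>1.04^2,\qquad\cos\angle(\xo,\bm x_2)=0.8401\ldots .$$

\medskip
{\bf Example 3.} In Example 2 the first iterate is interior. Here the error increases between two boundary iterates of a strictly convex problem. Let $n=4$, $\D^2=2$, $(d_1,d_2,d_3)=(2,1,50\zeta^2)$ and $(\beta_1,\beta_2)=(1,\zeta)$, with $\zeta$ large. Put
$$\bm w=(0.9,\;0.89,\;0.079/\zeta,\;w_4)^T,$$
where $w_4>0$ is fixed by $\|\bm w\|=\D$. The first two rows of $(A+0.1I)\bm w=\bm e_1$ hold, and we use the last two to define $\beta_3$ and $d_4$. As $\zeta\to\infty$, we have $w_4^2\to0.3979$ and $\beta_3w_4/\zeta\to3.06$. The first three pivots of $A$ are $2$, $1/2$ and $48\zeta^2$. The fourth, multiplied by $w_4^2$, tends to
$$3.06\cdot0.079-0.03979-3.06^2/48=0.006875>0 .$$
So $A\succ\bm O$ and $\xo=\bm w$ for large $\zeta$.

The iterate $\bm x_2=(1,1,0,0)^T$ lies on the boundary. By \eqref{mono}, so does $\bm x_3$, and $0\le\la_3\le0.1$. The third entry of $\bm x_3$ is $\zeta/(50\zeta^2+\la_3)$ times the second. Hence every limit point $(v_1,v_2,\la)$ of its first two entries and its multiplier satisfies
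$$(2+\la)v_1-v_2=1,\qquad v_1=(0.98+\la)v_2,\qquad v_1^2+v_2^2=2 .$$
If $v_1\ge v_2$, then $\la\ge0.02$ and $v_1\ge1$, which contradicts the first equation. Thus $v_1<v_2$, and the corresponding limit of $\bm x_3^T\xo$ is
$$0.895(v_1+v_2)+0.005(v_1-v_2)<1.79=\bm x_2^T\xo .$$
Therefore $\|\bm x_3-\xo\|>\|\bm x_2-\xo\|$ for all large $\zeta$.

\section{Conclusion}
In the Euclidean norm, having to find the multiplier costs the GLTR method a factor of at most $\sqrt2$, on every problem and at every step. The same factor limits how far the error can rise above an earlier value. It cannot be reduced in either statement, and it is also the sharp factor for cubic regularization.

For convex problems, we have located the best constant in \eqref{c1} between $1.04$ and $1.05$, but we have not determined it exactly. The proofs rely on the tridiagonal form of $T_k$ and on the orthogonality of the Lanczos vectors, so block methods and finite precision arithmetic would need further ideas.

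\end{document}
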